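\documentclass{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\WSL}{W_{\textup{SL}}}
\newcommand{\WSSL}{W_{\textup{SSL}}}

\title{Norm Comparisons Suffice to Separate Self-supervised from\\ Supervised Learning under Dataset Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-supervised learning (SSL) can pick up features that supervised learning (SL) misses when some classes are rare. \citet{liu2021self} formalize this in a three-class Gaussian model. We give a short, self-contained proof of their theorem with the same rates and success probability. First, we analyze SL by comparing its norm with that of a classifier fitted to part of the data. This comparison also repairs a step of the original proof that drops a square root. Second, we analyze SSL by comparing its loss with that of a single neuron, which removes eigenvectors and matrix concentration from the argument. Only scalar tail bounds are used, and linearly many frequent examples suffice.
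\end{abstract}

\section{Introduction}

Pre-training data are often long-tailed, so a good representation has to serve classes that it has barely seen. \citet{liu2021self} observed that self-supervised representations suffer less from such imbalance than supervised ones. Their main theorem explains this in a model where one direction, $e_2$, identifies a rare class but does not distinguish the two frequent classes. SSL recovers $e_2$ from the frequent data, while SL nearly discards it.

In this work, we simplify the proof. The original analysis of SL estimates the optimal norm from both sides, with a case analysis for the lower bound, and then aligns the singular value decompositions of the two layers. The original analysis of SSL uses the Eckart--Young--Mirsky theorem, matrix concentration, Weyl's inequality, and two test vectors built in an eigenbasis. We replace each analysis by a comparison with one reference solution. We never evaluate the optimal supervised norm, and we never identify the self-supervised solution.

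Our contributions are the following. (1) We prove both halves of the theorem from one elementary concentration lemma. (2) We obtain the stated supervised rate $O(d^{-1/10})$, whereas the original argument gives $O(d^{-1/20})$ once its last inequality is corrected (Section~\ref{sec:compare}). (3) We need only $\Omega(d)$ examples from each frequent class.

\section{Problem Formulation}\label{sec:setting}

We work in the setting of \citet[Section~3.1]{liu2021self}.

\textbf{Data distribution.} Fix orthonormal vectors $e_1,e_2\in\Real^d$, and put $\rho=d^{-1/5}$ and $\tau=d^{1/5}$. The dataset has $n=n_1+n_2+n_3$ examples $(x_i,y_i)$, of which $n_k$ have label $k$. The inputs are
\[
x_i=\begin{cases}
\phantom{-}e_1-q_i\tau e_2+\rho\xi_i & \text{if } y_i=1,\\
-e_1-q_i\tau e_2+\rho\xi_i & \text{if } y_i=2,\\
\phantom{-}e_2+\rho\xi_i & \text{if } y_i=3,
\end{cases}
\]
where the bits $q_i\sim\textup{Unif}\{0,1\}$ and the vectors $\xi_i\sim\mathcal N(0,I)$ are all independent.

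\textbf{Algorithm formulations.} The \emph{margin} of $A\in\Real^{3\times d}$ on $(x,y)$ is $\min_{y'\ne y}\{(Ax)_y-(Ax)_{y'}\}$. We say that $A$ \emph{fits} a set of examples if its margin on each is at least $1$. SL chooses $W_1\in\Real^{m\times d}$ and $W_2\in\Real^{3\times m}$ to minimize
\begin{align}\label{eq:sl}
\|W_1^\top W_1\|_F^2+\|W_2^\top W_2\|_F^2\qquad\text{subject to $W_2W_1$ fitting the dataset,}
\end{align}
and returns $\WSL=W_1$. SSL returns a minimizer $\WSSL\in\Real^{m\times d}$ of
\begin{align}\label{eq:ssl}
-\frac1n\sum_{i=1}^n\mathbb E_{\xi,\xi'}\big\langle W(x_i+\xi),W(x_i+\xi')\big\rangle+\frac12\|W^\top W\|_F^2,
\end{align}
where the perturbations $\xi,\xi'$ are independent and centered.

\section{Analysis}

\subsection{Separation in the Toy Setting}

\textbf{Main intuitions.} Let $\eps=d^{-1/10}$. Consider the frequent examples with $q_i=0$, and let $V$ be the least-norm classifier that fits them without using $e_2$. The other examples are independent of $V$, so their noise barely affects its scores. As a result, a correction of norm $O(\eps^2)$ makes $V$ fit the whole dataset. In the other direction, the examples that define $V$ have $e_2$-coordinate at most $\eps$ in absolute value. Putting weight $\beta$ on $e_2$ therefore costs $\beta^2$ in squared norm and saves only $O(\eps\beta)$. So the supervised classifier has $\beta^2=O(\eps^2+\eps\beta)$, that is, $\beta=O(\eps)$.

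For SSL, the objective asks $W^\top W$ to approximate the second moment matrix of the data. A single neuron along $e_2$ already does this well. The optimum does at least as well, so the two approximations are close to each other.

\begin{theorem}[Theorem~3.1 of \citealp{liu2021self}]\label{thm:main}
Fix constants $c,C>0$, and suppose that $cd\le n_1,n_2\le d^{C}$ and $n_3\le d^{1/5}$. Outside an event of probability $O(e^{-d^{1/10}})$, all minimizers of~\eqref{eq:sl} and~\eqref{eq:ssl}, for all widths $m\ge3$, satisfy the following.
\begin{itemize}[nosep]
\item The rows $w_1,\dots,w_m$ of $\WSL$ obey $\sum_{k=1}^m\langle e_2,w_k\rangle^2=\|\WSL e_2\|_2^2\le O(d^{-1/10})$.
\item The orthogonal projection $\Pi$ onto the row span of $\WSSL$ obeys $\|\Pi e_2\|_2\ge1-O(d^{-1/5})$.
\end{itemize}
The implied constants depend only on $c$ and $C$.
\end{theorem}

The original hypothesis is $n_1,n_2=\Theta(\textup{poly}(d))$, with the polynomial taken large enough in the proof. The range above covers every polynomial of positive degree. The complete proof is in Appendix~\ref{sec:proof}.

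\subsection{Comparison with the Original Proof}\label{sec:compare}

\textbf{Shared ingredients.} We keep four ideas from \citet{liu2021self}: fitting rare examples through their noise, averaging margin constraints over a class, balancing the two layers, and writing the SSL loss as a matrix approximation error. Each is proved in a few lines where it is used. Those authors credit \citet{wei2019regularization} and \citet{haochen2021provable} as inspirations. What we add is the pair of comparisons described above.

\textbf{The supervised rate.} Write $W=W_2W_1$. Appendix~D of the arXiv version of \citet{liu2021self} shows that $\|We_2\|_2^2=O(d^{-1/10})$. The last display of the supervised proof then uses $\|W_1e_2\|_2^2\le\|We_2\|_2^2$ for balanced layers. This inequality fails in general. For unit vectors $f,g$ and $0<s<1$, the layers $W_1=sfe_2^\top$ and $W_2=sgf^\top$ are balanced, and the two sides are $s^2$ and $s^4$. The valid inequality is $\|W_1e_2\|_2^2\le\|We_2\|_2$, which turns their estimate into $O(d^{-1/20})$. Comparing with $V$ gives the stronger estimate $\|We_2\|_2^2=O(d^{-1/5})$, so the theorem holds as they state it.

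\section{Related Work}

\subsection{Supervised Learning with Rare Groups}

The closest precedent for our supervised argument is due to \citet{nagarajan2021understanding}. They bound the weight of a binary max-margin classifier on a spurious feature in terms of least-norm classifiers that ignore the feature and fit subsets of the data. The step of deleting the feature and rescaling appears in their proof. We combine this kind of comparison with the standard observation that a classifier is independent of held-out noise. \citet{sagawa2020investigation} analyze the norm cost of memorizing minority examples through nearly orthogonal noise, which is how our correction handles the rare class.

\subsection{Theory of Self-supervised Learning}

\citet{haochen2021provable} relate a contrastive loss to low-rank matrix approximation. Our SSL comparison is the familiar basic inequality of least squares applied to such an approximation. Comparing objective values is also an established way to bound subspace errors \citep{vu2013minimax}. \citet{yang2023understanding} study a nonlinear, two-class variant of the present model, with a supervised argument modeled on that of \citet{liu2021self}. \citet{ziyin2023what} and \citet{liao2026theoretical} study imbalance through loss landscapes and training dynamics, respectively. These results concern different models, and we know of no other proof of Theorem~\ref{thm:main}.

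\section{Conclusion}

The separation of \citet{liu2021self} follows from comparing SL with a classifier fitted to part of the data, and SSL with a single neuron. We have not optimized the exponents. It would be interesting to find the sharp rates, and to see whether the same comparisons apply to nonlinear networks.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We may assume that $d$ is large, since bounded $d$ is absorbed by the constant in the failure probability. Let $\eps=d^{-1/10}$, so that $\rho=1/\tau=\eps^2$. Partition the examples into the frequent ones with $q_i=0$, the frequent ones with $q_i=1$, and the rare ones. Call these sets $S$, $T$ and $R$. With $P=I-e_2e_2^\top$, write
\[
x_i=p_i+b_ie_2,\qquad p_i=Px_i=\sigma_ie_1+z_i,\qquad z_i=\rho P\xi_i,
\]
where $\sigma_i=1,-1,0$ for $y_i=1,2,3$.

Let $V\in\Real^{3\times d}$ be the matrix of least Frobenius norm that fits $S$ and satisfies $Ve_2=0$. It is unique by strict convexity, and we set $V=0$ if there is no such matrix. Given the bits $q_i$, the matrix $V$ is independent of $\xi_i$ for every $i\notin S$.

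All of the probability in the proof is contained in the following lemma.

\begin{lemma}\label{lem:event}
With probability $1-O(e^{-d^{1/10}})$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\rho|\langle\xi_i,e_1\rangle|\le\eps$ and $\rho|\langle\xi_i,e_2\rangle|\le\eps$ for all $i$, and $\|Vz_i\|_2\le\eps\|V\|_F$ for all $i\notin S$.
\item $\|p_i\|_2^2=\Theta(d^{3/5})$ for all $i$, and $|\langle p_i,p_j\rangle|=O(d^{1/5})$ for all $i\ne j$.
\item $|T|\ge n/3$. For $k=1,2$, the set $S_k=\{i\in S:y_i=k\}$ is nonempty, and the average of $z_i$ over $S_k$ has norm $O(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, except with probability $e^{-\Omega(d)}$, each value of the bit occurs on at least $2/5$ of each frequent class. Condition on such bits. Then $|T|\ge n/3$ and $|S_k|=\Omega(d)$. For $\xi\sim\mathcal N(0,I)$ and any vector $a$ independent of $\xi$, the Gaussian and chi-square tail bounds give
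\[
\Pr\big(\rho|\langle\xi,a\rangle|>\eps\|a\|_2\big)\le2e^{-d^{1/5}/2},
\qquad
\Pr\big(\|P\xi\|_2^2\notin[d/2,2d]\big)\le e^{-\Omega(d)}.
\]
Apply the first bound to each $\xi_i$, taking $a$ to be $e_1$, $e_2$, each $p_j$ with $j\ne i$, and, if $i\notin S$, each row of $V$. Apply the second to each $\xi_i$ and to $|S_k|^{-1/2}\sum_{i\in S_k}\xi_i$ for $k=1,2$. These $O(n^2)$ bad events have total probability $O(e^{-d^{1/10}})$. Outside them, (a) and (c) are immediate, and $\|p_i\|_2^2=\Theta(\rho^2d)=\Theta(d^{3/5})$. Finally, for $i\ne j$,
\[
|\langle p_i,p_j\rangle|\le|\langle e_1,p_j\rangle|+\rho|\langle\xi_i,p_j\rangle|\le1+\eps+\eps\|p_j\|_2=O(d^{1/5}).\qedhere
\]
\end{proof}

From now on we work on this event, which does not depend on $m$. By (a), the coordinate $b_i$ is within $\eps$ of $0$ on $S$, of $-\tau$ on $T$, and of $1$ on $R$. We next show that fitting the whole dataset costs little more than fitting $S$.

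\begin{lemma}\label{lem:patch}
We have $\|V\|_F\le3$, and some matrix of Frobenius norm at most $\|V\|_F+O(\eps^2)$ fits the whole dataset.
\end{lemma}

\begin{proof}
By (a), the matrix $[2e_1,-2e_1,0]^\top$ fits $S$. Hence $V$ fits $S$ and $\|V\|_F\le3$. Let $v=Ve_1\in\Real^3$. Averaging the constraints of $V$ over $S_1$ and over $S_2$, and using (c), gives
\begin{align}\label{eq:gaps}
v_1-v_3\ge1-O(\eps),\qquad v_3-v_2\ge1-O(\eps).
\end{align}
Let $A$ be obtained from $V$ by adding to its third row the vector
\[
u=\frac{e_2}{\tau}+2\sum_{j\in R}\frac{p_j}{\|p_j\|_2^2}.
\]
By (b), $\|u\|_2^2=\tau^{-2}+O(n_3d^{-3/5}+n_3^2d^{-1})=O(\eps^4)$. Also by (b), the terms with $j\ne i$ contribute $O(n_3d^{-2/5})=O(\eps^2)$ to $\langle u,x_i\rangle$. So, up to an error $O(\eps^2)$, the added score $\langle u,x_i\rangle$ equals $0$ on $S$, $-1$ on $T$, and $2$ on $R$. For $i\notin S$, (a) gives $Vx_i=\sigma_iv+O(\eps)$. We can now read off the margins of $A$.
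\begin{itemize}[nosep]
\item On $S$, we have $Ax_i=Vx_i+O(\eps^2)$, so the margin is at least $1-O(\eps^2)$.
\item On $T$, we have $Ax_i=\sigma_iv-(0,0,1)^\top+O(\eps)$, so the margin is at least $2-O(\eps)$ by~\eqref{eq:gaps}.
\item On $R$, we have $Ax_i=(0,0,2)^\top+O(\eps)$, so the margin is at least $2-O(\eps)$.
\end{itemize}
Thus $A$ fits the dataset after scaling by $1+O(\eps^2)$. Since $\|A\|_F\le\|V\|_F+\|u\|_2$, the scaled matrix has the required norm.
\end{proof}

The next lemma passes from the two-layer network to the product of its layers.

\begin{lemma}\label{lem:layers}
If $(W_1,W_2)$ minimizes~\eqref{eq:sl} and $m\ge3$, then $W=W_2W_1$ has the least Frobenius norm among matrices that fit the dataset, and $\|W_1e_2\|_2^2\le\|We_2\|_2$.
\end{lemma}

\begin{proof}
Expanding the square shows that the objective equals
\[
2\|W_2W_1\|_F^2+\|W_1W_1^\top-W_2^\top W_2\|_F^2.
\]
Every $3\times d$ matrix has a factorization for which the second term vanishes: split its thin SVD as $(U\Sigma^{1/2})(\Sigma^{1/2}Q^\top)$ and pad with zeros to width $m$. So at a minimizer, $W$ has least norm and $W_2^\top W_2=W_1W_1^\top$. It follows that $W^\top W=(W_1^\top W_1)^2$, and hence
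\[
\|W_1e_2\|_2^2=\langle e_2,W_1^\top W_1e_2\rangle\le\|W_1^\top W_1e_2\|_2=\|We_2\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for SL]
Let $W=W_2W_1$ and $\beta=\|We_2\|_2$. Lemmas~\ref{lem:patch} and~\ref{lem:layers} give $\|W\|_F\le\|V\|_F+O(\eps^2)$, and in particular $\beta=O(1)$.

For $i\in S$, we have $WPx_i=Wx_i-b_iWe_2$ with $|b_i|\le\eps$. So $WP$ has margin at least $1-2\eps\beta>0$ on $S$. It also annihilates $e_2$, so the minimality of $V$ gives $\|WP\|_F\ge(1-2\eps\beta)\|V\|_F$. Therefore
\[
\beta^2=\|W\|_F^2-\|WP\|_F^2\le\big(\|V\|_F+O(\eps^2)\big)^2-(1-2\eps\beta)^2\|V\|_F^2\le O(\eps^2+\eps\beta).
\]
This forces $\beta=O(\eps)$. By Lemma~\ref{lem:layers}, $\|\WSL e_2\|_2^2\le\beta=O(d^{-1/10})$.
\end{proof}

For SSL, we need to know that the second moment matrix is nearly a multiple of $e_2e_2^\top$.

\begin{lemma}\label{lem:spike}
Let $M=\frac1n\sum_ix_ix_i^\top$ and $\lambda=e_2^\top Me_2$. Then $\lambda>0$ and $\|M-\lambda e_2e_2^\top\|_F=O(\eps\lambda)$.
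\end{lemma}

\begin{proof}
By (a) and (c), $\lambda=\frac1n\sum_ib_i^2\ge(\tau-\eps)^2/3=\Omega(d^{2/5})$. By (b),
\[
\kappa^2\triangleq\frac1{n^2}\sum_{i,j}\langle p_i,p_j\rangle^2=O\big(d^{6/5}/n+d^{2/5}\big)=O(d^{2/5}),
\]
so $\kappa=O(\eps^2\lambda)$. Now $\|M\|_F$ is the root mean square, over all pairs $(i,j)$, of $\langle x_i,x_j\rangle=b_ib_j+\langle p_i,p_j\rangle$. The two summands have root mean squares $\lambda$ and $\kappa$, so $\|M\|_F\le\lambda+\kappa$. Hence
\[
\|M-\lambda e_2e_2^\top\|_F^2=\|M\|_F^2-\lambda^2\le2\lambda\kappa+\kappa^2=O(\eps^2\lambda^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for SSL]
Since the perturbations are independent and centered, the objective~\eqref{eq:ssl} equals $\frac12\|W^\top W-M\|_F^2-\frac12\|M\|_F^2$. Let $G=\WSSL^\top\WSSL$. Comparing $\WSSL$ with the matrix whose only nonzero row is $\sqrt\lambda\,e_2^\top$ gives $\|G-M\|_F\le\|\lambda e_2e_2^\top-M\|_F$. By the triangle inequality and Lemma~\ref{lem:spike},
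\[
\|Ge_2-\lambda e_2\|_2\le\|G-\lambda e_2e_2^\top\|_F\le2\|M-\lambda e_2e_2^\top\|_F=O(\eps\lambda).
\]
The vector $Ge_2/\lambda$ lies in the row span of $\WSSL$, so $\|e_2-\Pi e_2\|_2=O(\eps)$. We conclude that
\[
\|\Pi e_2\|_2\ge\|\Pi e_2\|_2^2=1-\|e_2-\Pi e_2\|_2^2\ge1-O(d^{-1/5}).\qedhere
\]
\end{proof}

\end{document}
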